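# How much of the observation does a controller need? Timeline-based games with forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timeline-based planning with uncertainty tells the controller the whole sequence of values that the environment will take, and hides only their timing. Timeline-based games reveal nothing in advance. We ask how much of this knowledge is needed. In a game with a *forecast* of length $k$, the environment announces its next $k$ events on a *channel*, a group of uncontrollable external variables, without saying when they will happen. Time is discrete and constants are written in binary.

With one channel, deciding whether some finite forecast lets the controller win is 3EXPTIME-complete, and 2EXPSPACE-complete in the absence of domain rules. If a finite forecast suffices, then a triply exponential one does, and this is tight. The least sufficient length can be approximated within a factor $1+\varepsilon$ in triply exponential time, although computing it exactly is 4EXPTIME-hard. With two channels, the existence of a sufficient forecast is undecidable.

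The bound on the length and the approximation come from a theorem on parity games in which only some of the opponent's moves are revealed early. For delay games given by deterministic parity automata, this theorem also improves the exponential-time approximation of the minimal lookahead from a factor 2 to $1+\varepsilon$, for every fixed $\varepsilon>0$.

## 1 Introduction

Timeline-based planning [14] describes a system by state variables that evolve in parallel and by rules that synchronise them. Some variables are *external*: they belong to the environment. In the framework of Cialdea Mayer et al. [3], a problem comes with an *observation*, which lists all the values that the external variables will take and leaves only their timing uncertain.

Gigante et al. [5] replaced the observation by *domain rules*, obtaining *timeline-based games*. In these games the controller learns each value of an external variable only when it occurs. Deciding the winner is 2EXPTIME-complete [6], and controllers can be synthesised within the same bound [1].

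The two frameworks are thus at opposite ends of a scale, and many applications lie in between. A machine sees the next few jobs in its input queue but not their arrival times, and a satellite knows the next few stations that will call it. The designer of such a system has to decide how far this knowledge must reach, and whether any finite amount is enough. To our knowledge, this question has not been studied for timelines.

The closest work concerns *delay games* [8, 9], where one player sees *all* the moves of the other a fixed number of steps in advance. For deterministic parity automata, Klein and Zimmermann [11] proved that exponential lookahead is sufficient and sometimes necessary, and that the existence of a sufficient lookahead is EXPTIME-complete (PSPACE-complete for reachability). For LTL the problem is 3EXPTIME-complete [12]. Zimmermann [16] approximates the minimal lookahead within a factor 2 in exponential time. These results do not cover our question. An environment that has announced its values still chooses durations, and it does so in reaction to the controller.

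This paper introduces *timeline-based games with forecasts*. The environment announces the next $k$ events of each *channel*, a group of external variables with uncontrollable values. Let $k^*$ be the least finite $k$ for which the controller wins. For one channel and constants in binary, we prove the following.

- Deciding whether $k^*$ exists is 3EXPTIME-complete. Without domain rules it is 2EXPSPACE-complete, and equivalent to winning with a complete forecast.
- If $k^*$ exists, it is at most triply exponential, and it can be that large.
- It can be approximated within $1+\varepsilon$ in time triply exponential in the size of the game plus $\log(1/\varepsilon)$. Deciding whether it is odd is 4EXPTIME-complete.

With two channels, the existence of $k^*$ is undecidable. All the lower bounds hold when every external variable is forecast, so that durations are the only choices that the environment does not announce.

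The main technical step is to show that unannounced moves do not cost an additional exponential. We prove this for arbitrary parity games with one channel (Theorem 11). This extends the exponential bounds of [11] and improves the approximation factor of [16] to any constant greater than 1.

Section 2 recalls timeline-based games, and Section 3 shows what they lose by dropping the observation. Section 4 defines forecasts. Sections 5 and 6 prove the upper and the lower bounds, and Section 7 discusses open questions.

## 2 Timeline-based planning and games

We recall the framework of [5]. We write $\exp_1(n)=2^n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$.

### 2.1 Basic definitions

**Definition 1 (Variables and plans).** A *state variable* $x$ has a finite domain $V_x$, a transition function $T_x:V_x\to2^{V_x}$, duration bounds for each value, and a tag marking each value as *controllable* or *uncontrollable*. A *token* $a$ of $x$ holds one value over a non-empty interval $[\mathsf{start}(a),\mathsf{end}(a))$ with integer endpoints. A *plan* of horizon $H$ gives each variable a *timeline*, that is, a sequence of tokens that partition $[0,H)$.

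A *synchronisation rule* has the form
$$a_0[x_0=v_0]\longrightarrow\mathcal E_1\lor\dots\lor\mathcal E_n .$$
Each *existential statement* $\mathcal E_i$ has the form $\exists a_1[x_1=v_1]\dots a_j[x_j=v_j]\,.\,\mathcal C$, where $\mathcal C$ is a conjunction of atoms. An atom bounds the distance between two endpoints or, if it is *pointwise*, between an endpoint and a constant. We write atoms as equations and inequalities. All numbers are encoded in binary.

The rule requires some $\mathcal E_i$ to hold for each token $a_0$ of $x_0$ with value $v_0$. A *triggerless* rule has $\top$ on the left, and simply requires some $\mathcal E_i$ to hold. A plan *satisfies* a set of rules if it obeys the rules, the transition functions and the duration bounds.

We use the following result of Acampora et al. [1, Section 4].

**Proposition 2.** *Given a set of variables and a set $S$ of rules, one can build in doubly exponential time a deterministic finite automaton that reads, in chronological order, the sets of token starts and ends at the time points of a plan, and accepts if and only if the plan satisfies $S$.*

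Pointwise atoms and triggerless rules are not primitive in [1]. They are expressed through an auxiliary variable with a single token spanning the plan, which can be supplied to the automaton deterministically.

### 2.2 Games

**Definition 3 (Timeline-based game).** A *game* $G=(SV_C,SV_E,\mathcal S,\mathcal D)$ consists of *controlled* variables, *external* variables, *system* rules and *domain* rules.

The controller, *Charlie*, owns $SV_C$, and the environment, *Eve*, owns $SV_E$. In round $t=0,1,\dots$, Charlie moves and then Eve does. Each variable without an open token receives a token starting at $t$, whose value is chosen by its owner. Charlie may end, at time $t+1$, tokens with controllable values, and Eve those with uncontrollable ones. A token can be started and ended in the same round. We omit *wait* moves, which do not affect the winner [5].

Let $\Pi_H$ be the plan obtained after $H\ge0$ rounds by closing all open tokens. It is *admissible* if it satisfies $\mathcal D$, and *successful* if it satisfies $\mathcal D\cup\mathcal S$. A strategy for Eve is *admissible* if it reaches an admissible plan against every strategy for Charlie. Charlie *wins* if he has a strategy that reaches a successful plan against every admissible strategy for Eve. Otherwise Eve wins.

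## 3 What is lost with the observation

Domain rules say what the environment may do, but they cannot tell Charlie which of the permitted behaviours will take place. The following example, patterned on [11, Example 2.2], shows the difference.

A controlled variable $x$, with controllable values $A$ and $B$, says for which of two stations an instrument is configured. An external variable $y$, with uncontrollable values $A$, $B$ and $\mathit{idle}$, says which station is calling. Durations are unconstrained. Some station eventually calls, and Charlie must start in the configuration of a station that does:
$$
\begin{aligned}
\mathcal D:\quad&\top\longrightarrow\exists b[y=A]\ \lor\ \exists b[y=B]\\
\mathcal S:\quad&\top\longrightarrow\textstyle\bigvee_{v\in\{A,B\}}\exists a[x=v]\,b[y=v]\,.\,\mathsf{start}(a)=0 .
\end{aligned}
$$
Eve wins this game, because she sees Charlie's choice and lets only the other station call. If Charlie knew the sequence of values of $y$, he would win by choosing the first station in it.

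The amount of the sequence that he needs depends on the domain. If $T_y$ forbids two consecutive $\mathit{idle}$ tokens, then the first two values suffice and the first alone does not. If $T_y$ is unrestricted, no finite prefix suffices, since Eve can fill it with $\mathit{idle}$.

## 4 Timeline-based games with forecasts

An observation in the sense of [3] may or may not fix the relative order of tokens on different timelines. We reflect this by grouping variables: the order is announced within a group, but not across groups.

**Definition 4 (Channels and events).** A *channel* is a non-empty set $X$ of external variables whose values are all uncontrollable. An *event* of $X$ assigns values to a non-empty subset of $X$. It *occurs* in a round if it describes exactly the tokens started on $X$ in that round.

From now on, a game comes with a list of pairwise disjoint channels. External variables need not belong to a channel.

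**Definition 5 (Game with a forecast).** For $k\in\mathbb N$, the game $G_k$ extends $G$ with one queue per channel, visible to both players.

1. Before round 0, Eve fills each queue with $k$ events.
2. When an event of a channel occurs, Eve appends an event of her choice to its queue in the same round, and then the oldest entry is removed.

In $G_\infty$, she initially fills each queue with an infinite sequence and appends nothing. A play is *truthful* if every removed entry equals the event that occurred. Admissible strategies must, in addition, produce only truthful plays.

The game $G_0$ is the original one, while $G_\infty$ gives Charlie a complete untimed observation of the channels. He can ignore the end of a queue, so a longer forecast never harms him. We write $k^*(G)$ for the least $k\in\mathbb N$ such that Charlie wins $G_k$, and $k^*(G)=\infty$ if there is none. In Section 3, with the channel $\{y\}$, the two variants have $k^*=2$ and $k^*=\infty$, and Charlie wins $G_\infty$ in both.

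We analyse these games through a finite-state model.

**Definition 6 (Arena).** An *arena* $\mathcal A$ has a finite alphabet $\Sigma_i$ for each channel $i$, a finite set $Q$ of states, an initial state $q_0$, and priorities $\Omega:Q\to\{0,\dots,d-1\}$. A state either belongs to a player, who picks one of its successors, or is a *reading state* of a channel $i$, with one successor for each letter of $\Sigma_i$. Every state has a successor. Eve wins a play if the largest priority seen infinitely often is odd. The arena is *monotone* if $d=3$ and priorities never decrease along transitions.

The games $\mathcal A_k$ and the number $k^*(\mathcal A)$ are defined as above. Eve first fills the queues. At a reading state she appends a letter (if $k<\infty$), and the oldest letter is removed and selects the successor. Once the queues are filled, these are parity games, so they are determined. A parity game with $n$ positions and $d$ priorities can be solved in time $n^{O(d)}$ [7].

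**Lemma 7.** *From $G$ one can build, in doubly exponential time, a monotone arena $\mathcal A$ with the same channels such that $G_k$ and $\mathcal A_k$ have the same winner for all $k\le\infty$. If $\mathcal D=\varnothing$, then $\Omega(q_0)\ge1$.*

*Proof.* The letters are the events. A state stores the values of the open tokens, the tokens just ended, the moves of the current round, and the states of the automata of Proposition 2 for $\mathcal D$ and for $\mathcal D\cup\mathcal S$. After Eve's move, the arena reads a letter from each channel on which an event occurred, and compares it with that event. Whether $\Pi_H$ is admissible or successful is found by feeding the automata a final symbol that ends all tokens. The empty plan is checked directly.

The priority is 2 once a successful plan or a mismatch has been seen. Until then, it is 1 if an admissible plan has been seen, and 0 otherwise. Thus Eve wins exactly the truthful plays with an admissible plan and no successful one.

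A strategy that forces such a play is admissible and defeats every strategy for Charlie. If Eve has none, then by determinacy Charlie can avoid all such plays. Against an admissible strategy, he then reaches a successful plan. Finally, if $\mathcal D=\varnothing$, the empty plan is admissible. ∎

For $k$ given in binary, the queues have doubly exponentially many contents. Hence the winner of $G_k$ can be found in 2EXPTIME, for any number of channels. The difficulty lies in choosing $k$.

## 5 Decidability and upper bounds

### 5.1 Finite forecasts

Fix an arena with one channel, over an alphabet $\Sigma$. Let $O=Q\times\{0,\dots,d-1\}$, $\nu=|O|$, and $\|\mathcal A\|=\nu+|\Sigma|$.

As in [8, 11, 16], we cut the announced word into blocks. In a delay game, the effect of a block is a relation between states, and there are exponentially many relations. Here both players move while a block is read, so its effect is a monotone map on *sets* of states.

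Given $u\in\Sigma^*$, consider plays that take their letters from $u$ and stop immediately after reading its last letter (at once, if $u$ is empty). For $U\subseteq O$, let $F_u(U)$ be the set of pairs $(q,h)$ such that Eve, starting from $q$, can ensure that one of the following happens:

- the play never stops, and she wins it;
- it stops in a state $q'$ with $(q',h')\in U$, where $h'$ is the maximum of $h$ and the priorities of the states entered.

Splitting and concatenating strategies gives $F_{uv}=F_u\circ F_v$. For a letter $a$, the set $F_a(U)$ is computed by solving a parity game with $O(\nu)$ positions.

There are doubly exponentially many monotone maps, so classifying blocks by $F_u$ would cost an additional exponential. However, a fixed strategy for Eve relies on $F_u$ at only a few arguments. The next definition records these arguments.

For a sequence $s\in O^+$ ending in $(q,h)$, put $\hat s=(q,0)$.

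**Definition 8 (Certificate).** Let $m\ge1$. An *$m$-certificate* is a tree $T\subseteq O^+$ with root $(q_0,0)$, together with a label $u(s)\in\Sigma^+$ for each $s\in T$, such that:

- **(C1)** $\hat s\in F_{u(s)}(U(s))$ for each $s\in T$, where $U(s)=\{o: so\in T\}$;
- **(C2)** nodes of equal length that differ only in their last $m$ elements have equal labels;
- **(C3)** on each infinite branch, the largest second component occurring infinitely often is odd.

We call the equivalence classes in (C2) the *classes* of $T$. That condition says that Eve fixes each block $m$ blocks in advance.

**Lemma 9.** *Let $m,\ell\ge1$ and $N=2^{\nu^2}$.*

1. *If Eve wins $\mathcal A_{(m+1)\ell}$, there is an $m$-certificate with all labels of length $\ell$.*
2. *If there is an $m$-certificate with all labels of length at least $\ell$, Eve wins $\mathcal A_{m\ell}$.*
3. *If there is a $1$-certificate with all labels of length $N$, Eve wins $\mathcal A_k$ for all $k\in\mathbb N$.*

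*Proof.* (1) Let $\sigma$ be a winning strategy for Eve. We build $T$ together with a finite play $\pi(s)$, consistent with $\sigma$, for each node $s$. If $s$ has length $j$, then exactly $(j-1)\ell$ letters have been read in $\pi(s)$, and so $(j+m)\ell$ have been announced.

For the root, $\pi(s)$ is the initial announcement. For any node $s$, put $(q,h)$ in $U(s)$ if some extension of $\pi(s)$ consistent with $\sigma$ reaches $q$ immediately after reading $\ell$ further letters, with $h$ the largest priority entered on the way. Choose one such extension as the play of that child. If $s$ has length $j$, let $u(s)$ be the $j$-th block of $\ell$ letters announced in $\pi(s)$.

Continuing $\pi(s)$ according to $\sigma$ witnesses (C1). The $j$-th block is part of the initial announcement if $j\le m+1$. Otherwise it has already been announced in the play of the ancestor of length $j-m$. This gives (C2). Along an infinite branch, the chosen plays converge to a play consistent with $\sigma$, which gives (C3).

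(2) Eve maintains a node $s$, of some length $j$, and words $u_1,\dots,u_{j+m}$ of length at least $\ell$, with the following invariant:

- exactly $u_1\cdots u_{j-1}$ has been read, and the current state is that of $\hat s$;
- for $j\le i\le j+m$, every node of length $i$ with prefix $s$ has label $u_i$.

At the root this can be arranged by (C2). Here and below, a word that no node constrains is chosen arbitrarily.

Eve announces the letters of $u_1u_2\cdots$ in order. Since $|u_{j+1}\cdots u_{j+m}|\ge m\ell$, she needs no letter beyond $u_{j+m}$ while $u_j$ is read. During that time she plays the strategy given by (C1). If $u_j$ is never finished, she wins. Otherwise the play reaches some $o\in U(s)$, and she replaces $s$ by $so$. The nodes of length $j+m+1$ with prefix $so$ have a common label by (C2), which becomes $u_{j+m+1}$. If all blocks are finished, the play follows an infinite branch, and she wins by (C3).

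(3) Let $C$ be a class, with label $u$. Since $m=1$, we have $|C|\le\nu$. Associate with each suffix $v$ of $u$ the tuple $\big(F_v(U(s))\big)_{s\in C}$. There are $N+1$ suffixes and at most $N$ tuples. Hence $u=xyz$, with $y$ non-empty, where $yz$ and $z$ have the same tuple. Then $F_y$ fixes each $F_z(U(s))$, so
$$F_{xy^iz}(U(s))=F_u(U(s))\qquad\text{for all } s\in C\text{ and } i\ge0 .$$
Relabelling $C$ by $xy^kz$, for $k\ge1$, therefore preserves (C1)–(C3). Do so for every class, and apply (2). ∎

**Lemma 10.** *For $\ell\le2N$, the existence of an $m$-certificate with all labels of length $\ell$ is decidable in time $2^{\|\mathcal A\|^{O(m)}}$.*

*Proof.* We define a parity game between Prover and Refuter. Prover's positions are the non-empty sets $S\subseteq O^j$ with $1\le j\le m$, and the initial one is $\{(q_0,0)\}$. From $S$, Prover picks a set $S'\subseteq S\cdot O$ for which some $u\in\Sigma^\ell$ satisfies
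$$\hat s\in F_u(\{o: so\in S'\})\qquad\text{for all } s\in S. \tag{$*$}$$
If $S'=\varnothing$, Prover wins. Otherwise, if $j<m$, the game continues from $S'$. If $j=m$, Refuter picks an $o$ that begins some element of $S'$, and the game continues from $\{s: os\in S'\}$. Prover wins an infinite play if Refuter's picks satisfy the condition in (C3).

A class of nodes of length at most $m$ is a whole level of the tree. Any other class is given by a common prefix and a set of suffixes of length $m$. In the game, the prefix is the sequence of Refuter's picks, and the set of suffixes is the position. A move of Prover supplies the children of the current class, and a witness of $(*)$ supplies its label. So the strategies of Prover correspond to the trees that have a labelling by $\Sigma^\ell$ satisfying (C1) and (C2), and infinite plays correspond to infinite branches. Prover therefore wins if and only if the certificate exists.

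The game has $2^{O(\nu^{m+1})}$ positions and $d$ priorities. To test $(*)$, compute for $i=0,\dots,\ell$ the set of all tuples $\big(F_u(\{o:so\in S'\})\big)_{s\in S}$ with $u\in\Sigma^i$. Each set has at most $2^{\nu^{m+1}}$ elements, and is obtained from the previous one by applying the maps $F_a$. ∎

**Theorem 11.** *Let $\mathcal A$ be an arena with one channel.*

1. *Whether $k^*(\mathcal A)$ is finite is decidable in exponential time. If it is finite, then $k^*(\mathcal A)\le2^{\nu^2+1}$.*
2. *If $k^*(\mathcal A)$ is finite and $m\ge1$, a number $k$ with $k^*\le k\le(1+3/m)\,k^*$ can be computed in time $2^{\|\mathcal A\|^{O(m)}}$.*

*Proof.* (1) Test for a $1$-certificate with labels of length $N$. If there is one, then $k^*=\infty$ by Lemma 9(3). Otherwise Charlie wins $\mathcal A_{2N}$ by Lemma 9(1).

(2) Find the least $\ell\ge1$ for which there is no $m$-certificate with labels of length $\ell$. By Lemma 9(2), $\ell\le\max(1,k^*)\le 2N$. By Lemma 9(1), $k^*\le(m+1)\ell$.

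If $\ell\le m$, compute $k^*$ exactly by solving $\mathcal A_0,\dots,\mathcal A_{m(m+1)}$. Otherwise return $(m+1)\ell$. The certificate for $\ell-1$ gives $k^*>m(\ell-1)$, and
$$\frac{(m+1)\ell}{m(\ell-1)}\le\Big(1+\frac1m\Big)^2\le1+\frac3m .\qquad∎$$

A delay game given by a deterministic parity automaton is an arena in which Eve owns no state: a letter is read, and then Charlie picks an output. Hence, for every fixed $\varepsilon>0$, its minimal lookahead can be approximated within $1+\varepsilon$ in time exponential in the size of the transition table.

### 5.2 Complete forecasts

The next lemma uses a subset construction in the style of [13]. Its second part corresponds to [11, Theorem 4.1].

**Lemma 12.** *Let $\mathcal A$ be a monotone arena.*

1. *With one channel, the winner of $\mathcal A_\infty$ can be found in polynomial space.*
2. *With any number of channels, if $\Omega(q_0)\ge1$, then Charlie wins $\mathcal A_\infty$ if and only if $k^*(\mathcal A)$ is finite.*

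*Proof.* (1) We claim that Eve wins after announcing $a_1a_2\cdots$ if and only if there are sets of states $U_0=\{q_0\},U_1,U_2,\dots$ such that:

- $(q,0)\in F_{a_i}(U_i\times\{0,1,2\})$ for all $i\ge1$ and $q\in U_{i-1}$;
- no $U_i$ contains a state of priority 2, and some $U_i$ contains no state of priority 0.

Given the sets, she concatenates the corresponding strategies. If finitely many letters are read, she wins by the definition of $F$. Otherwise the play visits every $U_i$, and by monotonicity its priority is eventually 1.

Conversely, fix a winning strategy, and let $U_i$ collect the states reached by its plays immediately after the $i$-th letter. The first condition is witnessed by the strategy itself. These plays avoid priority 2 and all leave priority 0. By König's lemma they leave it within a bounded number of steps, which gives the second condition.

Finding such letters and sets is a search for a lasso in a graph on $2^Q$ whose edges can be tested in polynomial time. This takes polynomial space.

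(2) Only the forward direction needs proof. Fix the announced words and a winning strategy for Charlie. All its plays reach priority 2, and by König's lemma they do so within some number $n$ of steps. The same moves then win for all announcements that agree with the given one on the first $n$ letters of each channel. By compactness, finitely many such prefixes cover all announcements. If $k$ bounds their lengths, Charlie wins $\mathcal A_k$. ∎

We can now return to timelines.

**Theorem 13.** *For games $G$ with one channel, the following hold.*

1. *Finiteness of $k^*(G)$ is in 3EXPTIME. If finite, $k^*(G)\le\exp_3(|G|^{O(1)})$.*
2. *The winner of $G_\infty$ can be found in 2EXPSPACE. If $\mathcal D=\varnothing$, Charlie wins $G_\infty$ if and only if $k^*(G)$ is finite.*
3. *If finite, $k^*(G)$ can be approximated from above within $1+\varepsilon$, for $0<\varepsilon\le1$, in time triply exponential in $|G|+\log(1/\varepsilon)$. It can be computed exactly in quadruply exponential time.*

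*Proof.* Apply Theorem 11, with $m=\lceil3/\varepsilon\rceil$, and Lemma 12 to the doubly exponential arena of Lemma 7. For the exact value, solve $\mathcal A_k$ for each $k\le2N$. ∎

## 6 Lower bounds and undecidability

### 6.1 Running programs on timelines

We first prove a converse to Lemma 7 that preserves the length of the forecast exactly.

**Definition 14 (Program).** A *program* is a deterministic one-tape Turing machine, started on a blank tape, with three additional kinds of state:

- *choice states* of Charlie or of Eve, with two successor states;
- *reading states* of one of at most two channels, with a successor state for each letter;
- two *final states*, which award the play to Charlie and to Eve, respectively.

Choices and readings change only the state. Infinite plays are won by Eve in *reachability mode*, and by Charlie in *safety mode*.

If a program never uses more than $B$ cells, its configurations form a monotone arena $\mathcal A$. Final configurations are sinks, of priority 2 for Charlie and 1 for Eve. All others have priority 1 in reachability mode and 0 in safety mode.

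**Lemma 15.** *Given a program, its mode, and its space bound $B$ in binary, one can build in polynomial time a game $G$ such that $G_k$ and $\mathcal A_k$ have the same winner for all $k\le\infty$. Each channel of $G$ is a single variable, and there are no other external variables. In reachability mode $\mathcal D=\varnothing$, and in safety mode $\mathcal D$ consists of one triggerless rule.*

*Proof.* As in [4, 6], we use binary constants to relate consecutive rows of an exponentially wide table. No variable has transition or duration constraints. The variables are:

- a controlled variable $z$ with controllable values, on which Charlie writes the run;
- controlled variables $x_C$ and $x_E$ with a single value each, controllable for $x_C$ and uncontrollable for $x_E$;
- for each channel $i$, an external variable $y_i$ with uncontrollable values $\Sigma_i$.

The *signal* of $x_C$, $x_E$ or $y_i$ at time $t$ is the value of its token starting at $t$, or "$-$" if there is none. Whether a token starts at $t\ge1$ is decided in round $t-1$, by Charlie for $x_C$ and by Eve for the others.

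*The run.* Assume $B\ge3$, and put $\lambda=B+1$. The signals determine a sequence $\zeta(0)\zeta(1)\cdots$ that begins as $\#c_0\#c_1\cdots$. Here $c_0,c_1,\dots$ are the configurations, written as $B$ cells, with the state attached to the scanned cell. For $t>\lambda$, the letter $\zeta(t)$ is computed as usual from $\zeta(t-\lambda-1)$, $\zeta(t-\lambda)$ and $\zeta(t-\lambda+1)$.

If $\zeta(t-\lambda)$ holds a choice state, its successor is selected by the signal of $x_C$ or $x_E$ at $t-1$. If it holds a reading state of channel $i$, the letter read is the signal of $y_i$ at $t-1$. Eve *defaults* at $t\ge2$ if, for some $i$, exactly one of the following is true: $\zeta(t-\lambda)$ holds a reading state of channel $i$; a token of $y_i$ starts at $t-1$.

Two *verdict* letters $W_C$ and $W_E$ override this definition, in the following order. A verdict is repeated forever. A cell holding a final state is followed by the corresponding verdict. If Eve defaults at $t$, then $\zeta(t)=W_C$.

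Give $\zeta$ and the signals the value $\bot$ at negative times. Then $\zeta(t)=\Phi(\kappa)$, for a table $\Phi$ of polynomial size, where the *context* $\kappa$ consists of
$$\zeta(t-1),\quad\zeta(t-\lambda-1),\quad\zeta(t-\lambda),\quad\zeta(t-\lambda+1),\quad\text{and the signals at }t-1 .$$
This covers the initial configuration too. Indeed, $t=0$ is recognised by $\zeta(t-1)=\bot$, the times $t<\lambda$ by $\zeta(t-\lambda)=\bot$, and among them $t=1$ by $\zeta(t-1)=\#$.

*The rules.* Let $a$ be a token of $z$ starting at $t$. The components of its context are expressed as follows.

- A token of a variable $x$ with value $v$ starts at $t-j$: $\ \exists b[x=v]\,.\,\mathsf{start}(a)-\mathsf{start}(b)=j$.
- The time $t-j$ is negative: $\ \mathsf{start}(a)\le j-1$.
- The signal of $x$ at $t-1$ is "$-$": $\ \bigvee_v\exists b[x=v]\,.\,\mathsf{start}(a)-\mathsf{start}(b)\ge2\land\mathsf{start}(a)\le\mathsf{end}(b)$.

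A context has at most eight components, so "$a$ has context $\kappa$" is a disjunction of existential statements of polynomial size.

For each value $v$ of $z$, the set $\mathcal S$ has a rule saying that every token $a[z=v]$ has duration 1 and a context in $\Phi^{-1}(v)$. An empty disjunction is replaced by an unsatisfiable atom. By induction on time, $\Pi_H$ satisfies these rules if and only if it is *faithful*, that is, $z$ consists of unit tokens with values $\zeta(0),\dots,\zeta(H-1)$. The last rule of $\mathcal S$ is $\top\to\exists a[z=W_C]$.

In safety mode, the domain rule says that some token of $z$ has duration at least 2, or has a value $v$ and a context outside $\Phi^{-1}(v)$, or holds a verdict. It is satisfied if and only if the plan is unfaithful or contains a verdict.

*Correctness.* Charlie can always be faithful, since $\zeta(t)$ is known before round $t$. If $\zeta$ reaches $W_C$, faithful play leads to a successful plan. If it does not, no plan is successful, and a truthful play is won by Eve exactly when some plan is admissible. In reachability mode this is always so. In safety mode it is so whatever Charlie writes if $\zeta$ reaches $W_E$, and it is not so if $\zeta$ has no verdict and Charlie is faithful.

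The tokens of the $y_i$ that start at time 0 are ignored. After round 0, which precedes every choice, each queue holds $k$ letters chosen by Eve. They form the initial announcement of $\mathcal A_k$. Unless Eve defaults, the later events up to the verdict are exactly the readings of the program.

A choice or reading that determines $\zeta(t)$ takes place in rounds $t-2$ and $t-1$, when $\zeta(t-\lambda)$ is already known. The next one takes place no earlier than round $t+\lambda-3>t$. So the players make the same decisions as in $\mathcal A_k$, in the same order and with the same queues. Defaulting or being untruthful before the verdict makes Eve lose, and she can always avoid both. Hence a winning strategy for either player in $\mathcal A_k$ transfers to $G_k$. ∎

We will use programs of size polynomial in an input $w$ that work in exponential space. They can store numbers up to $r=\exp_2(g(|w|))$, for any polynomial $g$, and a player can choose such a number bit by bit.

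Alternating space $\exp_j(n^{O(1)})$ equals deterministic time $\exp_{j+1}(n^{O(1)})$ [2]. Our alternating machines $M$ have one tape, have $w$ built into their states, and halt on every branch. A branching step changes only the state and has two alternatives $\beta\in\{0,1\}$. Each cell of the next configuration is a function $f_\beta$ of three adjacent cells, with $\#$ marking the ends and $f_\beta(\cdot,\#,\cdot)=\#$. The alternative matters only when the middle cell holds a branching state. Eve plays the existential states and Charlie the universal ones.

### 6.2 Existence of a sufficient forecast

The following reduction adapts that of [11, Theorem 4.3], where the opponent repeats a configuration while waiting for a choice.

**Theorem 16.** *For games with one channel, finiteness of $k^*$ is 3EXPTIME-complete. It is 2EXPSPACE-complete if $\mathcal D=\varnothing$. Deciding whether Charlie wins $G_\infty$ is 2EXPSPACE-complete, with or without domain rules. The lower bounds hold with a single external variable.*

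*Proof.* The upper bounds are in Theorem 13. Let $M$ be an alternating machine that uses $r$ cells. The program runs in safety mode and reads *records*, each consisting of a tag in $\{0,1,=\}$ followed by $r$ cells. It awards the play to Charlie as soon as one of these checks fails.

1. Every record is a tagged configuration, and the first is the initial configuration with tag 0.
2. Before each record, Charlie picks $j\le r$, and the program stores cells $j-1$, $j$, $j+1$ of that record. Cell $j$ of the next record must be unchanged if its tag is $=$, and must be given by $f_\beta$ if its tag is $\beta$.
3. After a record with a universal state and a tag other than $=$, Charlie picks a bit. The next tag other than $=$ must be this bit.

When an accepting record has been read completely, Eve wins. When a rejecting one has, Charlie wins.

Suppose that $M$ accepts and $k$ is finite. Eve announces a computation that follows her winning strategy for $M$. After a new universal configuration she announces copies of it, tagged $=$, until Charlie has picked its bit. This takes finitely many copies. No check fails and an accepting record is reached, so $k^*=\infty$.

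Suppose that $M$ rejects and $k=2(r+1)$. Before each record, Charlie sees that record and the next. He picks an incorrect cell of the next one if there is any, and he picks bits according to his winning strategy for $M$. Every record that passes the checks then belongs to a computation that follows this strategy. None is accepting, so $k^*$ is finite. Lemma 15 gives 3EXPTIME-hardness.

For the other claims, let $M$ be deterministic, forbid the tag $=$, and use reachability mode. If $M$ accepts, Eve announces its computation and wins for all $k\le\infty$. If it rejects, the above strategy for Charlie reaches a failed check or a rejecting record. ∎

### 6.3 The exact length of the forecast

When Eve announces exactly $K$ letters ahead, the queue can serve as a work tape of length $K$. The program cannot count to $K$, but it can test divisibility by a small number that a player chooses.

**Theorem 17.** *For games with one channel, deciding whether $k^*$ is finite and odd is 4EXPTIME-complete. Moreover, there are games of size polynomial in $n$ with $\exp_3(n)\le k^*<\infty$. Both lower bounds hold with $\mathcal D=\varnothing$ and a single external variable.*

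*Proof.* Membership follows from Theorem 13. Let $M$ be an alternating machine that uses at most $2^r$ cells, where $r=\exp_2(g(|w|))\ge16$. Put $K=\operatorname{lcm}(1,\dots,r)$. This number is even, and $2^r\le K\le2^{r^2}$, the first inequality by [15]. We build a program in reachability mode with
$$k^*=K+1\ \text{ if $M$ accepts},\qquad k^*=K\ \text{ if $M$ rejects}.$$
Both claims then follow from Lemma 15.

Letters have two tracks. The first track $a_1a_2\cdots$ ranges over the cells of $M$, the separator $\#$, a filler $\circ$, and a mark $\star$. The second only serves to end a play in which Charlie waits for $\star$ in vain.

*The second track.* Its symbols are $0$, $1$ and a separator "$;$". Put $b=r^2$. A *flaw* is a factor of one of three kinds:

- a factor of length $b+1$ that does not contain exactly one separator;
- a factor ${;}v{;}v'$ with $v,v'\in\{0,1\}^b$ and $v'\not\equiv v+1\pmod{2^b}$, least significant bit first;
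- the factor ${;}1^b$.

A flaw has length at most $2b+2\le K$. The program can verify one while reading it, given its kind and, for the second kind, the index of a wrong bit. Every infinite word has infinitely many flaws, since a flawless suffix would count upwards forever without reaching $1^b$.

In her strategies below, Eve writes a cyclic counter on this track. Its flaws are $(b+1)2^b>K+1$ positions apart.

*Opening.* Charlie may *object*, naming $p\in\{1,\dots,r\}$. The program then reads up to the first letter other than $\circ$. Eve wins if the number of leading fillers is divisible by $p$, and Charlie wins otherwise.

*Main phase.* If Charlie does not object, the program reads letters one at a time. After $a_t$ is read, Charlie wins if $a_t=\star$, if $a_1\ne\circ$, or if $a_t$ is the first non-filler and is not $\#$. Otherwise, a cell holding the accepting state wins for Eve, and one holding the rejecting state wins for Charlie. If $a_t$ holds a branching state, its owner selects an alternative.

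The program then computes the letter $e_t$ *expected* at position $t+K$:

- $e_1=\#$, and $e_2$ is a blank cell holding the initial state;
- for $t\ge3$, $e_t$ is a blank cell if $a_1,\dots,a_{t-1}$ are all fillers;
- otherwise $e_t=f_\beta(a_{t-2},a_{t-1},a_t)$, where $\beta$ is the alternative selected for $a_{t-1}$, if any.

On meaningless triples, $f_\beta$ returns a blank cell. If the word starts with $\circ^K$ and $a_{t+K}=e_t$ for all $t$, then it is $\circ^K\#c_0\#c_1\cdots$. Here the $c_i$ have length $K$ and form the computation of $M$ determined by the selections. After $e_t$ is computed, Charlie either continues the main phase or *challenges*.

*Challenge at $t$.* The program stores $e_t$ and reads up to the first $\star$, at some position $j$. Eve wins if $a_{j-1}=e_t$, and Charlie wins otherwise. Before $\star$ is read, Charlie has two further options.

- He may claim that a flaw starts at the next letter, one claim at a time. He wins once two claims have been verified.
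- After a letter $a_{t'}$ with $t'\ge t+2$ is read, he may *accuse* Eve of being late. She names $p\in\{1,\dots,r\}$, and the program reads up to $\star$. The play is then decided only by whether $p$ divides $j-t'$: Charlie wins if it does, and Eve wins otherwise.

The program stores only a constant number of letters and of integers of size $O(r^2)$, so it works in exponential space. Challenges have the following two properties.

**(E)** *If $a_{t+K}=e_t$ and the first $\star$ is at position $t+K+1$, Eve wins the challenge.* The $K+1$ letters that are read contain at most one flaw of her counter. After an accusation we have $1\le j-t'\le K-1$, so some $p\le r$ does not divide $j-t'$.

**(C)** *If $k\ge K$ and there is no $\star$ up to position $t+K+1$, Charlie wins the challenge.* He claims each flaw that reaches the front of the queue while no claim is being verified. This wins if $\star$ never comes. If the first $\star$ is at $j\ge t+K+2$, he sees it by the time $a_{j-K}$ has been read. He accuses at $t'=j-K$, and every $p\le r$ divides $j-t'=K$.

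Note also that if $k\ge K$ and the word does not start with $\circ^K$, Charlie wins. If there is no leading filler, he enters the main phase. Otherwise he objects with a $p$ that does not divide their number. So, when Charlie's strategies are described below, we assume that the word starts with $\circ^K$.

*Eve wins for $k=K-1$.* She announces $\circ^K\#$ followed by accepting cells. This survives an objection and wins the main phase. If Charlie challenges at $t$, she has announced only the positions up to $t+K-1$. She continues with $e_t\star$ and wins by (E).

*Charlie wins for $k=K+1$.* After $a_1$ is read, he knows the positions up to $K+2$. If they contain $\star$, he stays in the main phase. He wins at position $K+1$ if $a_{K+1}\ne\#$, and at position $K+2$ otherwise. If they contain no $\star$, he challenges at $t=1$ and wins by (C).

*For $k=K$, Eve wins if $M$ accepts.* She first announces $\circ^K$. When $a_t$ is read she announces $e_t$, which is determined by then. She selects alternatives according to her winning strategy for $M$. This survives an objection, since $e_1=\#$, and it wins the main phase. After a challenge she announces $\star$ next, and wins by (E).

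*For $k=K$, Charlie wins if $M$ rejects.* He selects alternatives according to his winning strategy for $M$. If Eve always announces the expected letter, a rejecting cell is reached. Otherwise let $t$ be least with $a_{t+K}\ne e_t$, which he notices when $a_t$ has been read.

If $a_{t+K}=\star$, he stays in the main phase. The earlier letters belong to a computation that follows his strategy, so none is accepting, and he wins at position $t+K$ at the latest. If $a_{t+K}\ne\star$, he challenges at $t$. If $a_{t+K+1}=\star$, he wins without accusing, because $a_{t+K}\ne e_t$. Otherwise he wins by (C). ∎

By the time hierarchy theorem, $k^*$ cannot be computed in triply exponential time. So the approximation in Theorem 13(3) cannot be made exact within that bound.

### 6.4 Two channels

Two independent queues can be compared at different offsets. This is a familiar source of undecidability, used for instance for two-buffer simulation games [10].

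**Theorem 18.** *For games with two channels, finiteness of $k^*$ is $\Sigma^0_1$-complete, and the winner of $G_\infty$ is undecidable. No computable function of $|G|$ bounds the finite values of $k^*(G)$. This holds with $\mathcal D=\varnothing$ and two external variables.*

*Proof.* Finiteness is in $\Sigma^0_1$ because each $G_k$ with $k\in\mathbb N$ can be solved.

Let $M$ be a deterministic machine that starts on a blank, right-infinite tape, with local rule $f$. Let $c_i$ be its $i$-th configuration, padded with blanks $\square$ to length $i+2$. A halting configuration is repeated forever. Put $\alpha_M=c_0\#c_1\#\cdots$. For an infinite word $\alpha$, define
$$\tau(\alpha)=\gamma(\#,\alpha_1,\alpha_2)\,\gamma(\alpha_1,\alpha_2,\alpha_3)\,\gamma(\alpha_2,\alpha_3,\alpha_4)\cdots,$$
where $\gamma$ returns $\square\#$ if its middle argument is $\#$, and agrees with $f$ otherwise. The word $\alpha_M$ solves the equation $\alpha=c_0\#\tau(\alpha)$. It is the only solution, since the first three letters are prescribed and the first $j\ge3$ letters determine at least $j+2$.

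The program runs in reachability mode and constant space. Let $\alpha$ and $\alpha'$ be the words on the two channels. Charlie first chooses one of two tests.

1. Compare $\alpha$ with $\alpha'$. He wins at the first difference, or at a cell holding the halting state.
2. Compare $\alpha$ with $c_0\#\tau(\alpha')$. He wins at the first difference.

If $M$ does not halt, Eve announces $\alpha_M$ on both channels and wins for all $k\le\infty$. If $M$ halts, then for every pair of words some test wins for Charlie. Otherwise we would have $\alpha=\alpha'=\alpha_M$ with no halting cell. So he wins with a complete forecast, and $k^*$ is finite by Lemma 12(2). Lemma 15 completes the reduction. A computable bound on $k^*$ would make its finiteness decidable. ∎

The number of variables is not the cause. Any number of them can be placed in one channel, and Theorem 13 then applies. Undecidability arises when Charlie is not told the relative order of their tokens.

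## 7 Conclusions and future work

Forecasts connect the complete observations of timeline-based planning with timeline-based games. When the announced events come in a single order, the required length of the forecast is computable, and we have given tight bounds for its existence, its size and its exact computation. When two timelines are announced separately, even its existence is undecidable.

The lower bounds for one channel rely on binary constants, and the complexity for purely qualitative rules is left open. It would also be useful to find conditions on the rules under which several channels remain decidable, and to study forecasts that the environment may revise a limited number of times.
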